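# Ovals, coils and the limit shapes of a prior for simple polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The typical shape of a polygon drawn from the prior of Pievatolo and Green, which penalises the number $k$ of sides and, with weight $\alpha$, the mean squared turning angle, is determined in several limits. In any rectangular window, as $\alpha\to\infty$ with the other hyperparameters fixed, the polygon converges to an explicit oval which is never a circle. In a square window, conditionally on $k\to\infty$, three kinds of behaviour are found. If $\alpha/k^3$ has a finite limit not smaller than a constant close to $0.025$, the polygon converges to a member of an explicit family of ovals. If $k^{5/3}\ll\alpha\ll k^3$, it coils along the last oval of the family, making about $0.158\,k^{3/2}\alpha^{-1/2}$ laps. If $\alpha=O(k^{5/3})$, its vertices spread over a positive fraction of the window. The same conclusions hold for the posterior given a fixed image. Positive limits of $\alpha/k^3$ below the constant are not treated.

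**Keywords and phrases:** Bayesian object restoration, grim reaper curve, limit shape, random simple polygons.

## 1 Introduction

A prior for the outline of an object is often judged by its configurations of highest density. When the outline has many degrees of freedom this can mislead, because the shapes which carry the probability depend also on the volume available to the vertices.

In this article we ask which shapes carry the probability under the polygon prior of Pievatolo and Green (1998). Those authors observe that their density is unchanged by translation, rotation and scaling, and that its angle term alone would favour circles as the number of sides grows. One might therefore expect a heavy angle penalty to return a circle, with centre and radius left to the data. We show that in every rectangular window it returns a single non-circular oval, determined by the window. For a square window we also identify what happens under weaker penalties, where the polygon first coils and then spreads over an area.

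Limit shapes are well understood when convexity is imposed. Vershik (1994), Sinai (1994) and Bárány (1995) found arcs of parabolas for convex lattice polygons, and Bureaux and Enriquez (2016) obtained further curves under additional constraints. The closest result to ours is that of Bárány (1999): uniform points conditioned to be in convex position approach the inscribed curve of greatest affine perimeter. Our polygons need only be simple, so every non-convex competitor has to be considered. We know of no earlier limit shape theorem for this prior.

Hryniv and Velenik (2009) give rigorous results for random chains with a bending energy, including confinement in a tube. Their chains are graphs of functions and cannot turn back.

Coils are familiar in the deterministic packing of elastic loops (Boué *et al.*, 2006). Wojtowytsch (2021) and Mugnai (2026) estimate the least bending energy of a long simple loop of prescribed length in a disc, and we borrow the double spiral from this literature. In our problem the length is free, and the curve along which the coil lies has to be found. The inequality which identifies it is similar in spirit to that of Lagarias and Richardson (1997) on the average curvature of a confined curve.

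Finally, Li and Ghosal (2017) study Bayesian recovery of star-shaped boundaries as the data increase. Here the data stay fixed and the prior varies.

In Section 2 we recall the model and define the ovals. Section 3 states the results and their consequences for restoration, and Section 4 gives numerical values. Some open questions are collected in Section 5. The proofs are in the Appendix.

## 2 The model

The window is $D=[-M/2,M/2]\times[-N/2,N/2]$. Let $C_k$ be the set of simple polygons with $k\ge3$ vertices in $D$, where vectors of vertices differing by a cyclic shift or a reversal are identified. Let $\mu_k$ be Lebesgue measure on $D^k$ divided by $2k$, and put $C=\bigcup_kC_k$ and $\mu=\sum_k\mu_k$. The turning angle $\tau_i$ is $\pi$ minus the interior angle at the vertex $v_i$. With respect to $\mu$, the prior has density proportional to

$$\exp\Big\{-\beta k^\gamma-\frac\alpha k\sum_{i=1}^k\tau_i^2\Big\},\qquad \alpha,\beta,\gamma\ge0. \tag{1}$$

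Ajtai *et al.* (1982) proved that there is a constant $K_1$ such that any $k$ points of the plane are the vertex set of at most $K_1^k$ simple polygons. Hence, for any measurable family $\mathcal A$ of $k$-point sets,

$$\mu_k(\text{vertex set in }\mathcal A)\le\frac{(K_1MN)^k}{k!}\Pr(k\text{ independent uniform points form a set in }\mathcal A). \tag{2}$$

In particular $\mu(C)<\infty$, a point left open by Pievatolo and Green, and (1) is always proper.

For $\alpha>0$ we shall use the parameters

$$\delta=(k/\alpha)^{1/2},\qquad T=k\delta=(k^3/\alpha)^{1/2}. \tag{3}$$

Since $\sum\tau_i=2\pi$,

$$\frac\alpha k\sum\tau_i^2=\frac{4\pi^2\alpha}{k^2}+\sum\xi_i^2,\qquad \xi_i=\frac{\tau_i-2\pi/k}{\delta}. \tag{4}$$

Thus the angle term is minimised by every equiangular polygon, whatever its side lengths. We write

$$Z_k=\int_{C_k}\exp\Big\{-\frac\alpha k\sum\tau_i^2\Big\}\,d\mu_k,\qquad Z_k^\circ=Z_k\exp(4\pi^2\alpha/k^2).$$

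We now define the ovals, writing $\mathbf e(\phi)=(\cos\phi,\sin\phi)$. Let $(A,B)$ minimise the strictly convex function

$$\frac{AM+BN}2-\int_0^{\pi/2}\log(A\cos\phi+B\sin\phi)\,d\phi$$

on the positive quadrant. The minimum is interior, because the inward derivative on each axis is $-\infty$. The curve $\Gamma_\infty$ is centred at the origin and satisfies

$$\Gamma_\infty'(\phi)=\frac{\mathbf e(\phi)}{\kappa(\phi)},\qquad \kappa(\phi)=A|\cos\phi|+B|\sin\phi|. \tag{5}$$

The equations for the minimum say that each quarter of $\Gamma_\infty$ has displacement $(\pm M/2,\pm N/2)$. So $\Gamma_\infty$ touches the four sides of $D$ at their midpoints, and $AM+BN=\pi$. Its curvature $\kappa$ is not constant. Each quarter is similar to an arc of the *grim reaper* $y=-\log\cos x$.

The other ovals belong to the unit square, $M=N=1$. For $c>0$ put $g(\phi)=|\cos\phi|+|\sin\phi|$ and

$$V_c=c+2\log g,\qquad T_c=4\int_0^{\pi/2}V_c^{-1/2}d\phi,\qquad \Delta_c=2\int_0^{\pi/2}\big(V_c^{1/2}-V_c^{-1/2}\big)d\phi. \tag{6}$$

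The function $\Delta_c$ is increasing, and $\Delta_1>0$. Since $g^2=1+|\sin2\phi|$, Jensen's inequality bounds the mean of $V_{1/2}$ by $\frac12+\log(1+2/\pi)<1$. A second application, to the concave increasing function $x^{1/2}-x^{-1/2}$, gives $\Delta_{1/2}<0$. Hence $\Delta_c$ has a unique zero $c_*\in(\frac12,1)$.

For $c\ge c_*$ define $\Gamma_c$ by

$$\psi_c'=\sqrt{V_c(\psi_c)},\qquad \Gamma_c'=\frac{4\,\mathbf e(\psi_c)}{T_c\,g(\psi_c)},\qquad \psi_c(0)=0,\quad\Gamma_c(0)=(0,-\tfrac12). \tag{7}$$

By the symmetry $\phi\mapsto\pi/2-\phi$, each quarter has displacement $(\pm\frac12,\pm\frac12)$. So $\Gamma_c$ is a centrally symmetric convex curve of period $T_c$ which touches the four sides. We write $\Gamma_*$ and $T_*$ when $c=c_*$. As $c$ increases from $c_*$ to infinity, $T_c$ decreases from $T_*$ to zero.

## 3 Limit shapes and their effect on the restoration

Let $d$ be the Fréchet distance between closed curves, that is, the infimum over parametrisations of their uniform distance.

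**Theorem 1.** *Let $D$ be any rectangle, and fix $\beta,\gamma\ge0$. Under (1), $d(v,\Gamma_\infty)\to0$ in probability as $\alpha\to\infty$.*

To describe weaker penalties we condition on $k$ and let $\alpha$ depend on $k$. An event is *exponentially unlikely* if its probability is at most $e^{-\eta k}$ for some $\eta>0$ and all large $k$. A vertex $v_i$ is *$(\varepsilon,R)$-regular* for $\Gamma_c$ if, for some $s$ and some choice of sign,

$$|v_{i+j}-\Gamma_c(s\pm j\delta)|\le\varepsilon\qquad\text{for all integers }0\le j\le R/\delta,$$

with indices taken modulo $k$. When $R\ge T_c$, the polygon makes a full lap along $\Gamma_c$ starting from such a vertex.

**Theorem 2.** *Condition on $k$, let $k\to\infty$, and fix $\varepsilon,R>0$. In (a), $D$ is any rectangle. In (b), (c) and (d) it is the unit square.*

*(a) If $\alpha/k^3\to\infty$ and $\log\alpha=o(k)$, then $d(v,\Gamma_\infty)>\varepsilon$ is exponentially unlikely, and*

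$$(Z_k^\circ)^{1/k}\sim\frac{\pi^{5/2}e^2\delta}{k^2}\exp\Big\{-\frac1\pi\int_0^{2\pi}\log\kappa\,d\phi\Big\}. \tag{8}$$

*(b) If $\alpha/k^3\to T_c^{-2}$ for some $c\ge c_*$, then $d(v,\Gamma_c)>\varepsilon$ is exponentially unlikely, and*

$$Z_k^{1/k}\sim\Lambda_c\delta^3,\qquad \Lambda_c=4\sqrt\pi\,T_c^{-2}\exp(c-4\Delta_c/T_c). \tag{9}$$

*(c) If $\alpha/k^3\to0$ and $\alpha/k^{5/3}\to\infty$, then it is exponentially unlikely that more than $\varepsilon k$ vertices fail to be $(\varepsilon,R)$-regular for $\Gamma_*$. Moreover (9) holds with $c=c_*$.*

*(d) If $\alpha=O(k^{5/3})$, then $kZ_k^{1/k}$ is bounded away from zero and infinity. There is $q>0$ with the following property for all large $k$. Divide $D$ into $n^2\le k$ equal squares. With probability at least $1-2^{-k}$, every union of these squares containing at least half of the vertices has area greater than $q$.*

In (c) a lap uses about $T_*/\delta$ vertices, so the polygon makes $(1+o(1))T/T_*$ laps along $\Gamma_*$. Part (d) shows that the exponent $5/3$ in (c) is sharp. Any other square is reduced to the unit square by scaling, which multiplies $Z_k$ by $(MN)^k$.

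The following rough count explains the exponents. In (b) and (c), sides and turning angles both have order $\delta$, so each vertex has a region of size about $\delta\times\delta^2$ in which to move. A lap needs about $1/\delta$ vertices, and there are enough vertices for many laps when $k\delta\gg1$. The strands barely obstruct one another as long as $k\delta^3\ll1$.

For a fixed image with finitely many pixels, the Gaussian likelihood of Pievatolo and Green takes finitely many positive values. Passing to the posterior therefore multiplies each exceptional probability by at most a constant, and all the limit shapes persist. Their restoration is the posterior mean greylevel. As $\alpha\to\infty$ it converges, at every pixel centre not on $\Gamma_\infty$, to the two-level picture of the region enclosed by $\Gamma_\infty$, whatever the data.

## 4 Examples

In the unit square $A=B=\pi/2$, and integration of (5) gives the equation of $\Gamma_\infty$:

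$$\exp\Big\{\frac\pi2\Big(|x|+|y|-\frac12\Big)\Big\}=\sqrt2\,\cos\Big\{\frac\pi2\big(|x|-|y|\big)\Big\}.$$

Its curvature varies between $\pi/2$ and $\pi/\sqrt2$. Numerical quadrature, which is not used in the proofs, gives

$$c_*\approx0.550,\qquad T_*\approx6.32,\qquad T_*^{-2}\approx0.025,\qquad \Lambda_{c_*}\approx0.308.$$

The table compares four curves which touch the sides of the square at their midpoints.

| Curve | Distance from the centre along a diagonal |
|---|---|
| Inscribed circle | 0.500 |
| $\Gamma_\infty$ | 0.510 |
| $\Gamma_*$ | 0.521 |
| Parabolic arcs of Bárány (1999) | 0.530 |

In a square, then, the departure from a circle is small, and the main effect is that the position and size of the outline become fixed. In an elongated window $\Gamma_\infty$ still touches all four sides and is far from every circle.

## 5 Discussion

We have seen that a density invariant under similarities can determine the position, size and shape of the outline through its reference measure. With $\alpha$ fixed and $k$ large, on the other hand, part (d) applies and the angle term does not produce a smooth outline.

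Three questions remain. First, we have not found the limit when $\alpha/k^3$ tends to a number strictly between $0$ and $T_*^{-2}$, the range in which the single oval gives way to the coil. Second, part (d) does not say whether the vertices become uniformly distributed. Third, parts (b) and (c) use a numerical margin in Lemma 3 which we have checked only for the square, and other windows may behave differently.

## Appendix

Throughout, $K$ denotes a constant which may change from line to line. The *weight* of a set of polygons is its contribution to $Z_k$. All limits may be taken along subsequences.

### Coordinates and a preliminary bound

Write $v_{i+1}-v_i=\ell_i\mathbf e(\phi_i)$ and $L=\sum\ell_i$. For upper bounds we label the polygon anticlockwise, with $\ell_k$ the shortest side. We take $\phi_1\in[0,2\pi)$ and $\phi_i=\phi_{i-1}+\tau_i$, so that $\phi_{k+1}=\phi_1+2\pi$. On the set of these labellings,

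$$d\mu_k=dv_1\prod_{i<k}\ell_i\,d\ell_i\,d\phi_i.$$

Following the tilting idea of Sinai (1994), for positive rates $\lambda_i$ we write

$$\prod_i\ell_i\,d\ell_i=\exp\Big(\sum_i\lambda_i\ell_i\Big)\prod_i\lambda_i^{-2}\,dQ, \tag{10}$$

where under $Q$ the $\ell_i$ are independent gamma variables with shape 2 and rates $\lambda_i$.

Let $r_D$ be half the diagonal of $D$. Summation by parts gives an inequality due to Fáry (1950):

$$L=-\sum v_i\cdot\{\mathbf e(\phi_i)-\mathbf e(\phi_{i-1})\}\le r_D\sum|\tau_i|. \tag{11}$$

Put $X=k^{-1}\sum\xi_i^2$ and $h=\max(\delta,2\pi/k)$.

**Lemma 1.** *Suppose that $\delta\le1$, $\log\alpha=o(k)$ and $Z_k^\circ\ge(\eta h^2\delta)^k$ for a fixed $\eta>0$. Then, for some constant $K_0$, the event $X>K_0$ is exponentially unlikely.*

*Proof.* By (11) and the Cauchy–Schwarz inequality,

$$L\le r_D(2\pi+k\delta\sqrt X)\le r_Dkh(3+X)/2.$$

So on $X>K_0$ we have

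$$e^{-kX}\le e^{3k/2-kK_0/4}\,e^{-kX/4}\,e^{-L/(r_Dh)}.$$

Retain only $\ell_1,\dots,\ell_{k-1}$ and $\xi_2,\dots,\xi_{k-1}$ in the last two factors, and integrate. The contribution to $Z_k^\circ$ is at most

$$e^{3k/2-kK_0/4}\,2\pi MN\,(r_Dh)^{2k-2}(2\sqrt\pi\,\delta)^{k-2}.$$

Since $\log(1/\delta)=o(k)$, it suffices to take $K_0$ large. ∎

### Nearly equiangular polygons

We prove Theorem 2(a). Here $T\to0$ and $h=2\pi/k$.

For the lower bound, take $\phi_1\in[0,h]$ and $|\xi_i|\le T^{-1/2}$ with $\sum\xi_i=0$. All turning angles are then positive, and $\phi_i=ih+o(1)$ uniformly.

The integral of $\exp(-\sum\xi_i^2)$ over these $\xi$ is $(\sqrt\pi+o(1))^k$ times the density at zero of a sum of $k$ independent truncated normal variables. That density is symmetric and log-concave, with support of length $2kT^{-1/2}$. Its value at zero is therefore at least $T^{1/2}/(2k)=e^{-o(k)}$. So the angles contribute at least $(\sqrt\pi\,\delta)^ke^{-o(k)}$.

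Fix a small $\varepsilon>0$ and put $j=\lceil k/4\rceil$. Apply (10) to the sides other than $1$ and $j$. Choose the rates to give mean $(1-\varepsilon)h/\kappa(ih)$ when $ih\in(\pi,3\pi/2)$, and mean $(1-2\varepsilon)h/\kappa(ih)$ otherwise. With $Q$-probability tending to one, uniformly in the angles, $\sum\lambda_i\ell_i=2k+o(k)$ and the partial sums of the side vectors are within $o(1)$ of their means.

These side vectors then add up to $-\varepsilon(M,N)/2+o(1)$. The polygon is closed by unique positive lengths $\ell_1=\varepsilon M/2+o(1)$ and $\ell_j=\varepsilon N/2+o(1)$. It is convex, hence simple. Its width and height are $(1-3\varepsilon/2)M+o(1)$ and $(1-3\varepsilon/2)N+o(1)$, so it lies in $D$ for a set of $v_1$ of area at least $\varepsilon^2MN$.

In the coordinates $v_1$, $(\ell_i)_{i\ne1,j}$, $(\phi_i)_{i\le k}$, Lebesgue measure has density $\prod_{i\le k}\ell_i/|\sin(\phi_j-\phi_1)|$. Dividing by $2k$, we obtain

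$$Z_k^\circ\ge e^{-o(k)}(\sqrt\pi\,\delta)^k\prod_{i=1}^k\Big\{\frac{(1-2\varepsilon)\,e\,h}{2\kappa(ih)}\Big\}^2.$$

Letting $\varepsilon\to0$ gives the lower bound in (8).

For the upper bound, Lemma 1 lets us assume $X\le K_0$. Then $L=O(1)$, and $\phi_i$ differs from $\bar\phi_i=\phi_1+(i-1)h$ by at most $T\sqrt{K_0}$. Put

$$P_i=(A\operatorname{sgn}\cos\bar\phi_i,\;B\operatorname{sgn}\sin\bar\phi_i).$$

Each coordinate of $P_i$ is positive on one cyclic interval of indices and negative on another. The displacement over such an interval is bounded by the corresponding side of $D$. Hence

$$\sum\kappa(\bar\phi_i)\ell_i=\sum P_i\cdot(v_{i+1}-v_i)+o(1)\le2AM+2BN+o(1)=2\pi+o(1).$$

Apply (10) with $\lambda_i=2\kappa(\bar\phi_i)/h$. The exponential factor is at most $e^{2k+o(k)}$, and the angles contribute at most $2\pi(\sqrt\pi\,\delta)^{k-2}$. This proves (8).

For fixed $\eta>0$, Chernoff's bound shows that the event

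$$\max_{j<k}\Big|\sum_{i\le j}\{\ell_i-h/\kappa(\bar\phi_i)\}\,\mathbf e(\bar\phi_i)\Big|>\eta$$

has exponentially small $Q$-probability, uniformly in $\phi_1$. Inserting this factor in the calculation just made shows that the event is exponentially unlikely. Outside it,

$$v_j=w+\Gamma_\infty(\bar\phi_j)+O(\eta)+o(1)\qquad\text{for all }j,$$

for some vector $w$. Since the vertices lie in $D$ and $\Gamma_\infty$ touches all four sides, $|w|=O(\eta)+o(1)$. This proves (a).

### The number of sides

We deduce Theorem 1. The prior probability of $k$ sides is proportional to $w_k=e^{-\beta k^\gamma}Z_k$. By (2) and (4),

$$Z_k\le e^{-4\pi^2\alpha/k^2}(K_1MN)^k/k!.$$

Put $k_0=\lceil(\alpha/\log\alpha)^{1/3}\rceil$ and $k_1=\lceil(\log\alpha)^3\rceil$. For these two values, (8) gives $\log Z_k\ge-4\pi^2\alpha/k^2-Kk\log\alpha$.

Let $k_+=\alpha^{1/3}(\log\alpha)^{-1/6}$. Since $e^{-\beta k^\gamma}$ is non-increasing, for large $\alpha$

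$$\sum_{k\ge k_+}\frac{w_k}{w_{k_0}}\le\exp\Big\{-\tfrac14\alpha^{1/3}(\log\alpha)^{5/6}+K\alpha^{1/3}(\log\alpha)^{2/3}\Big\}\to0.$$

Also

$$\sum_{k\le(\log\alpha)^2}w_k\le\mu(C)\exp\{-4\pi^2\alpha/(\log\alpha)^4\}=o(w_{k_1}).$$

So $(\log\alpha)^2<k<k_+$ with probability tending to one. Every sequence of values of $k$ in this range satisfies the hypotheses of Theorem 2(a), and Theorem 1 follows.

### Polygons near a smooth curve

From now on $D$ is the unit square. For a periodic curve $G$ with $G'=\rho\,\mathbf e(\psi)$ and $\rho>0$, let $\mathcal L(G)$ be the mean of $2\log\rho-\psi'^2$ over a period.

**Lemma 2.** *Let $\delta\to0$ with $T$ bounded away from zero, and for each $k$ let $G$ be a $T$-periodic curve in $D$. Suppose that, uniformly in $k$, its first three derivatives are bounded, while its speed and its distance from $\partial D$ are bounded away from zero. Suppose also that $|G(u)-G(u')|=O(\delta^2)$ forces $u-u'\to0$ modulo $T$. Then*

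$$Z_k^{1/k}\ge(1+o(1))\,\frac{\sqrt\pi\,e^2}{4}\,\delta^3e^{\mathcal L(G)}. \tag{12}$$

*Proof.* Let $\perp$ denote anticlockwise rotation through a right angle, and place the vertices at

$$v_i=G(\delta x_i)+\delta^2y_i\,G'(\delta x_i)^\perp,$$

with $x_i$ increasing. Split the indices into consecutive blocks of size $n$ or $n+1$, where $n$ is large but fixed. Call the first two indices of each block *anchors*, and for these require $|x_i-i|\le\frac14$ and $|y_i|\le1$. The pair $(x_i,y_i)$ of each anchor thus ranges over a set of area one.

Consider a block of size $n$, the other size being treated identically. Shift the indices and the $x_i$ so that the block is $0,\dots,n-1$, and $n,n+1$ are the next anchors. Put $l_j=x_{j+1}-x_j$ and $q_j=(y_{j+1}-y_j)/l_j$, and let $w$ be the value of $\psi'$ at the start of the block.

Suppose that the $y_j$ and $1/l_j$ are bounded. By Taylor's theorem, side $j$ has direction $\psi+\delta q_j+O(\delta^2)$, with $\psi$ evaluated at the midpoint of its parameter interval. The signed turning angles at vertices $1,\dots,n$ are therefore $\delta\zeta_j+O(\delta^2)$, where

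$$\zeta_j=w(x_{j+1}-x_{j-1})/2+q_j-q_{j-1}.$$

Also $dv_j=(1+o(1))\rho^2\delta^3dx_j\,dy_j$.

We claim that, uniformly in the anchors and in bounded $w$, as $n\to\infty$,

$$\int\exp\Big(-\sum_{j=1}^n\zeta_j^2\Big)\prod_{j=2}^{n-1}dx_j\,dy_j\ \ge\ \Big(\frac{\sqrt\pi\,e^2}4\Big)^ne^{-nw^2-o(n)}. \tag{13}$$

Fix the $x_j$. Telescoping shows that the two sums

$$\sum\zeta_j=wn+O(1),\qquad \sum x_j\zeta_j=wn^2/2+O(n)$$

depend only on $w$ and the anchors. They confine $\zeta$ to an affine subspace $\Pi$ of codimension two. The map $(y_2,\dots,y_{n-1})\mapsto(\zeta_1,\dots,\zeta_{n-2})$ is triangular, with diagonal entries $1/l_1,\dots,1/l_{n-2}$.

Let $\bar x$ be the mean of $x_1,\dots,x_n$ and put $s^2=\sum(x_j-\bar x)^2$. Surface measure on $\Pi$ is $(\sqrt n\,s/l_{n-1})\,d\zeta_1\cdots d\zeta_{n-2}$, so the integral over $y$ equals

$$\frac{\pi^{(n-2)/2}}{\sqrt n\,s}\;e^{-\operatorname{dist}(0,\Pi)^2}\prod_{j=1}^{n-1}l_j.$$

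Here $\sqrt n\,s\le n^2$, and

$$\operatorname{dist}(0,\Pi)^2=\frac{(\sum\zeta_j)^2}{n}+\frac{\{\sum(x_j-\bar x)\zeta_j\}^2}{s^2}.$$

This is $nw^2+o(n)$ when $\max|x_j-j|\le n^{2/3}$.

The integral of $\prod l_j$ over $x_2,\dots,x_{n-1}$ is

$$\frac{(x_n-x_1)^{2n-3}}{(2n-3)!}=(e^2/4)^{n+o(n)}.$$

Under the normalised measure, the $l_j$ are independent gamma variables rescaled to have sum $x_n-x_1$. So $\max|x_j-j|\le n^{2/3}$ with probability tending to one, and (13) follows.

Now fix $n$, and restrict the integral to $|y_j|\le K$ and $l_j\ge1/K$. The restricted integral is continuous in the anchors and $w$, and increases to the full integral as $K\to\infty$. By compactness, one value of $K$ makes it at least half the right member of (13) for all anchors and all relevant $w$.

The polygons so obtained lie in $D$, and each side stays within $O(\delta^2)$ of the corresponding arc of $G$. If two sides meet, their parameters differ by $o(1)$. They then belong to a chain whose directions differ by $o(1)$, and such a chain does not cross itself. Hence the polygons are simple.

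Multiply the block estimates, integrate over the anchors and divide by $2k$. Letting first $k$ and then $n$ tend to infinity gives (12). ∎

### Ovals and double spirals

We prove the lower bound in (9). Take $c=c_*$ in case (c), and put $a=T_c/2$ and $V=V_c$.

Along $\Gamma_c$ we have $\rho=2/(ag)$ and $\psi'^2=V$, and the time average of $V$ is $1+2\Delta_c/T_c$. Therefore

$$\mathcal L(\Gamma_c)=2\log(2/a)+c-2-4\Delta_c/T_c,\qquad \frac{\sqrt\pi\,e^2}4\,e^{\mathcal L(\Gamma_c)}=\Lambda_c.$$

The derivative of $\Gamma_c$ is Lipschitz. Mollifying and shrinking slightly gives a smooth $T_c$-periodic curve $G_0$ in the interior of $D$, with $\mathcal L(G_0)$ arbitrarily close to $\mathcal L(\Gamma_c)$. It goes once round the origin, with $\det(G_0,G_0')>0$. In case (b) we rescale its period to $T$ and apply Lemma 2.

In case (c), $T\to\infty$ and $T\delta^2\to0$. Take a smooth simple closed curve of length $T$, run at unit speed, formed by the segments $[0,H]\times\{\pm1\}$ and two end caps of fixed shape. The caps lie in $[-2,0]\times[-1,1]$ and $[H,H+2]\times[-1,1]$. Let $G$ be its image under

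$$\Phi(x,y)=f(x+y)\,G_0(x),\qquad f(s)=1+\varepsilon\{\tanh s+\tanh(s-H)+s/H\}.$$

On the relevant range $|f-1|\le4\varepsilon$, so for small fixed $\varepsilon$ the curve stays away from $\partial D$. Its first three derivatives are uniformly bounded. Its speed is bounded below on the segments because $\det(G_0,G_0')>0$. It is bounded below on the caps because there $f'$, and hence $|\det D\Phi|$, is bounded below.

The map $(r,x)\mapsto rG_0(x)$ gives smooth polar coordinates, with $x$ taken modulo $T_*$. Suppose that $\Phi(x,y)$ and $\Phi(x',y')$ are within $O(\delta^2)$. Then $x-x'\in T_*\mathbb Z+O(\delta^2)$. Since $f'\ge\varepsilon/H$, also

$$x+y-x'-y'=O(T\delta^2)=o(1).$$

Now $|y-y'|\le2$, while $T_*=2\int_0^{\pi/2}(V^{1/2}+V^{-1/2})\ge2\pi$. So $x-x'\to0$ and $y-y'\to0$, and Lemma 2 applies.

Away from the ends $f'$ and $f''$ tend to zero, and $\mathcal L$ is unchanged by reversing a curve. Thus

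$$\mathcal L(G)\ge\mathcal L(G_0)+2\log(1-4\varepsilon)-o(1).$$

This proves the lower bound in case (c).

### An inequality for the direction of the sides

Let $\Theta$ be continuous and piecewise linear, with $\Theta(u+T)=\Theta(u)+2\pi$. Call the multiples of $\pi/2$ *levels*. A maximal open interval on which $\Theta$ avoids the levels is a *crossing* if its end values differ, and an *excursion* otherwise. A crossing has sign $\varsigma=\pm1$ according as $\Theta$ ends higher or lower than it began. The number $m$ of crossings per period is at least four.

Define a periodic vector function $P$ as the sum of the following terms.

1. For each pair of consecutive crossings, let $\vartheta$ be the level at which the first ends and the second begins. Take $a\,\mathbf e(\vartheta)$ on the interval from the start of the first to the end of the second.
2. On each excursion from a level $\vartheta$, take $\sigma a\,\mathbf e(\vartheta\pm\pi/2)$, with the sign of $\Theta-\vartheta$. Here $\sigma$ is $0$, $\frac12$ or $1$ according as the height $\max|\Theta-\vartheta|$ lies in $(0,0.6]$, $(0.6,0.9]$ or $(0.9,\pi/2)$.

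Each term is a constant vector, parallel to an axis, on one interval. So every $T$-periodic Lipschitz path $v(u)$ in the unit square satisfies

$$\int_0^TP\cdot v'\,du\le S,\qquad S=a\Big(m+\sum_{\text{excursions}}\sigma\Big), \tag{14}$$

the sum being over one period.

Put $p=P\cdot\mathbf e(\Theta)$. This equals $ag(\Theta)$ on crossings. On excursions it equals $a(\cos t+\sigma\sin t)$, where $t=|\Theta-\vartheta|$, and elsewhere it equals $a$. Hence $p$ is continuous, with $0.8a\le p\le\sqrt2a$ and $|p'|\le\sqrt2a|\Theta'|$.

Let $\mathcal E$ be the integral over a period of the function which equals $(\varsigma\Theta'-\sqrt{V(\Theta)})^2$ on crossings and $1$ elsewhere.

**Lemma 3.** *For $c\ge c_*$,*

$$J(\Theta):=S-\int_0^T(\Theta'^2+2\log p)\,du\ \le\ T(c-2\log a)-4\Delta_c-\mathcal E/100.$$

*Proof.* We have $\Delta_c\ge0$, so $a\le2\int_0^{\pi/2}\sqrt V$. Since $\frac12<V_{c_*}<2$, we also have

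$$a\le\frac{T_*}2=\int_0^{\pi/2}\big(V_{c_*}^{1/2}+V_{c_*}^{-1/2}\big)\le\frac{3\pi}{2\sqrt2}<\frac{10}3.$$

We bound the contribution of each interval to

$$J-T(c-2\log a)=S-\int_0^T\{\Theta'^2+c+2\log(p/a)\}\,du.$$

On a crossing the integrand is $(\varsigma\Theta'-\sqrt V)^2+2\varsigma\Theta'\sqrt V$. The second term integrates to $2\int_0^{\pi/2}\sqrt V=a+\Delta_c$. So the crossing contributes exactly $-\Delta_c-\int(\varsigma\Theta'-\sqrt V)^2$.

Where $\Theta$ rests at a level, the integrand is $c>\frac12$. It remains to show that on each excursion

$$\int\{\Theta'^2+c-0.01+2\log(\cos t+\sigma\sin t)\}\,du\ge\sigma a. \tag{15}$$

If $\sigma=0$, then $2\log\cos t\ge2\log0.82>-0.4$, and the integrand is positive.

If $\sigma=\frac12$, then $\cos t+\frac12\sin t\ge1$, because $\tan0.45<\frac12$. The integrand is at least $\Theta'^2+0.49\ge1.4|\Theta'|$. The excursion has total variation at least $1.2$, so the integral is at least $1.68>a/2$.

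If $\sigma=1$, the integrand is at least $\Theta'^2+0.98V\ge2(0.98)|\Theta'|\sqrt V$. The function $V$ increases on $[0,\pi/4]$ and is symmetric about $\pi/4$. The integral is therefore at least

$$4(0.98)\int_0^{0.9}\sqrt V\ \ge\ 4(0.98)\frac{0.9}{\pi/4}\int_0^{\pi/4}\sqrt V\ \ge\ 2\int_0^{\pi/2}\sqrt V\ \ge\ a.$$

This proves (15). Summing the contributions and using $m\ge4$ gives the lemma. ∎

### The upper bound

We continue with cases (b) and (c). By the lower bound and Lemma 1, we may assume $X\le K_0$. Then (4) and (11) give

$$\sum\tau_i^2=O(T\delta),\qquad\sum|\tau_i|=O(T),\qquad L=O(T),\qquad\ell_k=O(\delta).$$

Now take $n=\lfloor\delta^{-1/4}\rfloor$, and choose $1=i_0<\dots<i_r=k+1$ with gaps $n_b=i_{b+1}-i_b\in\{n,n+1\}$. Let $\Theta$ interpolate linearly the values $\Theta(i_b\delta)=\phi_{i_b}$, and let $v(u)$ interpolate linearly the values $v(i\delta)=v_i$. Put

$$p_b=p(i_b\delta),\qquad L_b=\sum_{i_b\le i<i_{b+1}}\ell_i,\qquad \omega_b=\sum_{i_b<i\le i_{b+1}}|\tau_i|.$$

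We first show that

$$\sum_b(L_b+n\delta)\,\omega_b=o(T). \tag{16}$$

The terms $n\delta\omega_b$ add up to $O(\delta^{3/4}T)$. Blocks with $\omega_b\le\delta^{1/4}$ contribute at most $\delta^{1/4}L$ to $\sum L_b\omega_b$. Since $L_b\le\sqrt2(n+1)$, the remaining blocks contribute at most

$$\sqrt2(n+1)\delta^{-1/4}\sum\omega_b^2\le\sqrt2(n+1)^2\delta^{-1/4}\sum\tau_i^2=O(\delta^{1/4}T).$$

Within block $b$, both $\Theta$ and the directions of the sides are within $\omega_b$ of $\phi_{i_b}$, and $p=p_b+O(\omega_b)$. So (14) and (16) imply

$$\sum p_bL_b\le S+o(T),\qquad \delta\sum n_b\log p_b=\int_0^T\log p\,du+o(T). \tag{17}$$

If $\bar\tau_b$ is the mean turning angle in block $b$, then

$$\frac\alpha k\sum\tau_i^2=\frac1\delta\int_0^T\Theta'^2du+\frac1{\delta^2}\sum_b\sum_{i_b<i\le i_{b+1}}(\tau_i-\bar\tau_b)^2.$$

Fix $\Theta$, which depends only on $\phi_{i_0},\dots,\phi_{i_{r-1}}$. In the last sum keep only the terms indexed by the other $k-1-r$ free directions. Integrating over those directions gives $(\sqrt\pi\,\delta)^{k-1-r}$. The values defining $\Theta$ range over a set of volume at most $\{2\pi(n+1)\}^r$, and $r\log(n/\delta)=o(k)$.

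For the lengths use (10), with rates $p_b/\delta$, together with (17). Denote the resulting gamma law by $Q_\Theta$. For any event $\mathcal A$ determined by $\Theta$ and $\ell_1,\dots,\ell_{k-1}$, the weight of $\mathcal A\cap\{X\le K_0\}$ is at most

$$e^{o(k)}(\sqrt\pi\,\delta^3)^k\sup_\Theta\big\{e^{J(\Theta)/\delta}\,Q_\Theta(\mathcal A)\big\}.$$

In case (b) $T\to T_c$, and in case (c) $\Delta_c=0$. So in both cases Lemma 3 bounds this weight by

$$e^{o(k)}(\Lambda_c\delta^3)^k\sup_\Theta\big\{e^{-k\mathcal E/(100T)}\,Q_\Theta(\mathcal A)\big\}. \tag{18}$$

This completes the proof of (9). It also shows that $\mathcal E>\eta T$ is exponentially unlikely for each $\eta>0$.

Next put

$$Y=\sum_b\Big|\sum_{i_b\le i<i_{b+1},\ i<k}(\ell_i-2\delta/p_b)\Big|.$$

There are $2^r=e^{o(k)}$ choices of signs for the inner sums. Applying Chernoff's bound to each choice shows that $Q_\Theta(Y>\eta T)$ is exponentially small, uniformly in $\Theta$. By (18), $Y>\eta T$ is also exponentially unlikely.

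### Recovery of the oval

The next lemma completes the proof of (c). It also completes (b), because there a single regular vertex with $R>T_c$ gives $d(v,\Gamma_c)\le\varepsilon+o(1)$.

**Lemma 4.** *Given $\varepsilon$ and $R$, there is $\eta>0$ such that, for large $k$, any polygon with $X\le K_0$ and $\mathcal E,Y\le\eta T$ has at most $\varepsilon k$ vertices which are not $(\varepsilon,R)$-regular for $\Gamma_c$.*

*Proof.* It suffices to take $R\ge T_c$ and to consider a sequence of polygons with $\mathcal E+Y=o(T)$. Form a $T$-periodic measure $\nu$ from the integrand of $\mathcal E$, together with an atom of mass

$$|L_b-2n_b\delta/p_b|+(L_b+n\delta)\,\omega_b$$

at each point $i_b\delta$. By (16), its mass over a period is $o(T)$.

Let $I=[i\delta-T_c,\ i\delta+R+T_c]$. Averaging over $i$ shows that, for all but $o(k)$ indices, the unit neighbourhood of $I$ has $\nu$-measure $o(1)$. Fix such an index.

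Over a complete block, the displacement of $v$ differs from the integral of $2\mathbf e(\Theta)/p$ by at most $K$ times the atom. Over part of a block, both are bounded by the atom plus $Kn\delta$. Hence, uniformly for $u<u'$ in $I$,

$$v(u')-v(u)=\int_u^{u'}\frac{2\,\mathbf e(\Theta)}{p}+o(1). \tag{19}$$

Let $\chi(\phi)=\int_0^\phi V^{-1/2}$, the inverse function of $\psi_c$. On a crossing,

$$\Big|\frac{d}{du}\chi(\Theta)-\varsigma\Big|\le\sqrt2\,\big|\varsigma\Theta'-\sqrt V\big|.$$

By the Cauchy–Schwarz inequality, on the part of any crossing lying in $I$ we have $\Theta(u)=\psi_c(s+\varsigma u)+o(1)$ for a constant $s$.

It follows that crossings contained in $I$ last $T_c/4+o(1)$, and that a partial crossing at either end lasts at most that long. The time spent in $I$ outside crossings is $o(1)$. By (7) and (19), a complete crossing from level $\vartheta$ to level $\vartheta'$ has displacement $\{\mathbf e(\vartheta)+\mathbf e(\vartheta')\}/2+o(1)$.

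Consider three consecutive complete crossings. If the first two had opposite signs, they would go from $\vartheta$ to $\vartheta'$ and back, and the third would start from $\vartheta$. The total displacement in direction $\mathbf e(\vartheta)$ would be $\frac32+o(1)$, which is impossible in the unit square. So all complete crossings in $I$, except possibly the last, have the same sign $\varsigma$.

These crossings cover $[i\delta,i\delta+R]$ apart from a set of measure $o(1)$. Their constants $s$ agree up to $o(1)$, since each starts at the level where the previous one ended. Thus (19) gives

$$v(u)=w+\varsigma\,\Gamma_c(s+\varsigma u)+o(1)\qquad(i\delta\le u\le i\delta+R)$$

for some vector $w$. The factor $\varsigma$ can be removed by changing $s$, because $-\Gamma_c(u)=\Gamma_c(u+T_c/2)$. Finally, this interval contains a full lap and $\Gamma_c$ touches all four sides of $D$, so $w=o(1)$. The vertex $v_i$ is therefore regular for large $k$. ∎

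### Weak penalties

It remains to prove (d). For every sufficiently small fixed $\varepsilon>0$, the choice $\delta=\varepsilon k^{-1/3}$ gives

$$Z_k^{1/k}\ge\tfrac12\Lambda_{c_*}\delta^3\qquad\text{for all large }k.$$

Otherwise there would be counterexamples with $\varepsilon_j\to0$ and $k_j\ge\varepsilon_j^{-3}$. Along them $T\to\infty$ and $k\delta^3\to0$, contradicting (c).

This choice of $\delta$ corresponds to $\alpha=\varepsilon^{-2}k^{5/3}$, and $Z_k$ decreases with $\alpha$. So whenever $\alpha=O(k^{5/3})$ there is $\eta>0$ with $Z_k\ge(\eta/k)^k$ for large $k$. The matching upper bound follows from (2).

By (2) again, any event concerning the vertex set has probability at most $K_2^k$ times its probability for independent uniform points, where $K_2=eK_1/\eta$. For uniform points, a given set of area at most $q$ contains at least half of them with probability at most $2^kq^{k/2}$. There are at most $2^{n^2}\le2^k$ unions of squares. The exceptional probability in (d) is therefore at most $(4K_2\sqrt q)^k$, which equals $2^{-k}$ for $q=(8K_2)^{-2}$.

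## References

Ajtai, M., Chvátal, V., Newborn, M.M. and Szemerédi, E. (1982) Crossing-free subgraphs. *Ann. Discrete Math.*, **12**, 9-12.

Bárány, I. (1995) The limit shape of convex lattice polygons. *Discrete Comput. Geom.*, **13**, 279-295.

Bárány, I. (1999) Sylvester's question: the probability that $n$ points are in convex position. *Ann. Probab.*, **27**, 2020-2034.

Boué, L., Adda-Bedia, M., Boudaoud, A., Cassani, D., Couder, Y., Eddi, A. and Trejo, M. (2006) Spiral patterns in the packing of flexible structures. *Phys. Rev. Lett.*, **97**, 166104.

Bureaux, J. and Enriquez, N. (2016) Convex lattice polygonal lines with a constrained number of vertices. *Preprint*, arXiv:1606.05062.

Fáry, I. (1950) Sur certaines inégalités géométriques. *Acta Sci. Math. Szeged*, **12**, 117-124.

Hryniv, O. and Velenik, Y. (2009) Some rigorous results on semiflexible polymers I. Free and confined polymers. *Stoch. Proc. Appl.*, **119**, 3081-3100.

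Lagarias, J.C. and Richardson, T.J. (1997) Convexity and the average curvature of plane curves. *Geom. Dedicata*, **67**, 1-30.

Li, M. and Ghosal, S. (2017) Bayesian detection of image boundaries. *Ann. Statist.*, **45**, 2190-2217.

Mugnai, L. (2026) Confined elastic wires of large length: the sharp second-order asymptotics. *Preprint*, arXiv:2609.10605.

Pievatolo, A. and Green, P.J. (1998) Boundary detection through dynamic polygons. *J. R. Statist. Soc.* B, **60**, 609-626.

Sinai, Ya.G. (1994) Probabilistic approach to the analysis of statistics for convex polygonal lines. *Funct. Anal. Appl.*, **28**, 108-113.

Vershik, A.M. (1994) The limit shape of convex lattice polygons and related topics. *Funct. Anal. Appl.*, **28**, 13-20.

Wojtowytsch, S. (2021) Confined elasticae and the buckling of cylindrical shells. *Adv. Calc. Var.*, **14**, 555-587.
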